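# False Alarms of Subspace-CUSUM Are Brownian Motions on the Grassmannian, with Application in Alarm Auditing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what pure noise looks like when it triggers the Multi-rank Subspace-CUSUM (MRS-C) procedure of Lee et al. (2025). A false alarm of the classical CUSUM imitates a true change. A false alarm of MRS-C does not. At average run length (ARL) $\gamma$ and window length $w\asymp\sqrt{\log\gamma}$, the delay-optimal scale, the estimated subspace along a false alarm converges to a Brownian motion on the Grassmannian with an explicit speed. For shorter windows, the observations responsible for the alarm have an isotropic covariance and show no spike at all. The sign of a single regret statistic separates true alarms from false ones with probability tending to one. We also find the sharp exponent for the fraction of false alarms that can be dismissed. In dimension $k$ and rank $d$, an explicit audit multiplies the ARL by at least $\exp\{(1+o(1))\sqrt{2d(k-d)\log\gamma}\}$ and adds $o(1)$ to the expected detection delay.

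## 1 INTRODUCTION

After a sequential detector stops, an operator usually inspects the observations that caused the alarm. For the classical CUSUM this inspection cannot settle whether the alarm is real. A random walk with negative drift that climbs to a high level does so by following its exponentially tilted law, and for a log-likelihood ratio that law is the post-change distribution.

The MRS-C procedure of Lee et al. (2025) monitors for a low-rank covariance spike in an unknown subspace. It estimates the subspace from a sliding window of later observations and accumulates the energy of the current observation in that estimate. No subspace is specified in advance, so it is natural to ask *which subspace a false alarm imitates*. We show that it imitates none. The subspace moves, and this motion reveals that the alarm is false.

We prove the following results.

- Read backwards, a false alarm is a *self-reinforcing chain*, in which each observation has excess variance along the principal subspace of the preceding $w$. The window in view at the moment of the alarm is exactly white noise (Lemma 4.1).
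- The estimated subspace along a false alarm converges to a Brownian motion on the Grassmannian, run for a time proportional to $\log\gamma/w^2$. The delay-optimal window is therefore the critical scale between a visible spike and an isotropic covariance (Theorem 4.3 and Corollary 4.4).
- At a true alarm, the best fixed subspace captures more energy than the sliding estimate did. At a false alarm it captures less (Theorem 4.6).
- An explicit audit attains the largest possible exponent of ARL gain, without knowing the subspace or the spike strengths (Theorem 4.7).

Earlier analyses of Subspace-CUSUM describe the pre-change regime through the scalar scores, which are i.i.d. and determine the ARL. The results here concern the vectors behind those scores. Their memory $w$ grows with the threshold, and the motion appears only after about $w^2$ steps.

### 1.1 Related Work

Subspace-CUSUM is due to Xie, Xie and Moustakides (2020) in rank one and to Lee et al. (2025) in general rank. Xie, Moustakides and Xie (2023) treat window-limited CUSUM in parametric families. They identify the information lost per observation, $p/(2w)$ for $p$ parameters, and the resulting optimal window. The two terms of our audit exponent correspond to the two terms in their delay trade-off.

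Asmussen (1982) describes large excursions of a random walk by the tilted walk, and Dembo and Karlin (1991) do so for a fixed finite Markov chain. The closest work to ours is Lorden and Pollak (2005). To compute false-alarm rates of adaptive procedures, they study the measure under which each observation is drawn at the current parameter estimate. We borrow this change of measure. Their estimates use a growing sample and converge to a random limit, so their tilted process does resemble a fixed change. Our sliding estimate never settles.

Diffusion limits also arise in closed-loop learning with batch retraining (Jangjoo, Marsili and Roudi, 2025) and in Oja's algorithm with independent inputs (Liu and Liu, 2023). There the estimate is itself a Markov chain, whereas here the state is the entire window. Post-detection inference (Saha and Ramdas, 2025) gives confidence sets conditionally on the alarm being true. We are not aware of an earlier path limit for false alarms of a sliding-window CUSUM, or of a sharp bound on how many of them can be recognized.

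## 2 PROBLEM SETUP

Fix $1\le d<k$, put $p=d(k-d)$, and scale the known noise variance to one. The observations are independent, with

$$x_t\sim N(0,I_k)\quad(t\le\tau),\qquad x_t\sim N(0,I_k+U\Lambda U^\top)\quad(t>\tau).$$

Here $U=[u_1,\dots,u_d]$ has orthonormal columns and $\Lambda=\operatorname{diag}(\rho_1,\dots,\rho_d)$ has positive entries with average $\bar\rho$. The law of the data is $\mathbb P_\tau$, and $\mathbb P_\infty$ means that no change occurs.

We identify the Grassmannian $\mathcal G$ with the set of rank-$d$ orthogonal projections, and use the Frobenius inner product and norm. For symmetric $M$, let $F(M)=\max_{P\in\mathcal G}\langle P,M\rangle$, the sum of the $d$ largest eigenvalues. The maximizer $\pi(M)$ is also the point of $\mathcal G$ nearest to $M$.

For a window $w\ge d$, a drift $\Delta>d$ and a threshold $b>0$, MRS-C computes

$$\hat P_t=\pi\Big(\sum_{i=t+1}^{t+w}x_ix_i^\top\Big),\qquad Z_t=\|\hat P_tx_t\|^2,\qquad S_t=S_{t-1}^++Z_t-\Delta,\quad S_0=0.$$

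It stops at $T=\nu+w$, where $\nu=\inf\{t:S_t\ge b\}$. Its ARL is $\gamma=\mathbb E_\infty T$, and its expected detection delay is $\mathbb E_0T$.

Each drift corresponds to a unique *design signal-to-noise ratio* $\rho>0$, and to two further constants:

$$\Delta=\frac{d(1+\rho)}{\rho}\log(1+\rho),\qquad \delta=\frac{\rho}{2(1+\rho)},\qquad \mathcal I=\frac d2\{\rho-\log(1+\rho)\}.$$

If $f_P$ and $f_\infty$ are the densities of $N(0,I_k+\rho P)$ and $N(0,I_k)$, then

$$\log\{f_P(x)/f_\infty(x)\}=\delta(\|Px\|^2-\Delta).\tag{1}$$

Let $\kappa=\max\{t<\nu:S_t\le0\}$ be the last reset, and let $N=\nu-\kappa$. The *record* of the alarm is $\mathcal R=(x_{\kappa+1},\dots,x_{\nu+w})$. Its first $N$ entries form the *alarm segment* and its last $w$ entries form the *terminal window*. Their sample covariances are

$$\hat\Sigma_{\rm seg}=\frac1N\sum_{t=\kappa+1}^{\nu}x_tx_t^\top,\qquad \hat\Sigma_{\rm end}=\frac1w\sum_{t=\nu+1}^{\nu+w}x_tx_t^\top .$$

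## 3 AUDITED SUBSPACE-CUSUM

An *audit* is a function $\psi(\mathcal R)\in\{0,1\}$. The value 1 confirms the alarm. The value 0 dismisses it, and the detector restarts on fresh observations. Let $T^\psi$ be the time of the first confirmed alarm. Under $\mathbb P_\infty$ and under $\mathbb P_0$, Wald's identity gives

$$\mathbb E\,T^\psi=\mathbb E\,T\,/\,\mathbb P(\psi=1).\tag{2}$$

### 3.1 Oracle Procedure: Exact CUSUM

Suppose that $U$ and $\Lambda=\rho I_d$ are known. The Exact CUSUM uses $UU^\top$ in place of $\hat P_t$ and has no terminal window. Under both $\mathbb P_\infty$ and $\mathbb P_0$, its record is a first excursion conditioned to reach $b$. By (1), the law of a false record has density at most $e^{-\delta b}/\mathbb P_\infty(\kappa=0)$ with respect to the law of a true one. This is bounded by a constant $C$ (Lemma A.1). An audit that dismisses true alarms with probability $\alpha$ therefore dismisses false alarms with probability at most $C\alpha$.

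### 3.2 The Regret Audit

For MRS-C, define the *regret* and the *apparent signal-to-noise ratio* by

$$D=N\,F(\hat\Sigma_{\rm seg})-\sum_{t=\kappa+1}^{\nu}Z_t,\qquad \hat\rho=\frac1{Nd}\sum_{t=\kappa+1}^{\nu}Z_t-1>0.$$

Thus $D$ is the energy captured by the best fixed subspace minus the energy captured by the sliding estimate. With $\eta=1/\log b$, the audit $\psi^*$ confirms the alarm if and only if

$$D\ge(1-\eta)\,p\Big(1+\frac1{\hat\rho}\Big)\frac Nw\qquad\text{and}\qquad F(\hat\Sigma_{\rm end})\ge(1-\eta)\,d(1+\hat\rho).\tag{3}$$

It requires one running $k\times k$ sum, cleared at each reset, and one extra eigendecomposition per alarm.

## 4 THEORETICAL ANALYSIS

We first identify the law of a false alarm, then take its limit, and finally compare it with the law of a true alarm. All proofs are in Appendix A.

### 4.1 Exact Law of a False Alarm

The *self-reinforcing chain* starts from a seed $y_{1-w},\dots,y_0$ of independent $N(0,I_k)$ vectors. With $\mathcal F_j=\sigma(y_i:i\le j)$, it evolves by

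$$W_j=\sum_{i=j-w+1}^{j}y_iy_i^\top,\qquad P_j=\pi(W_j),\qquad y_{j+1}\mid\mathcal F_j\sim N(0,I_k+\rho P_j).$$

Denote its law by $\mathbb Q$ and its scores by $\zeta_j=\|P_{j-1}y_j\|^2$. Let $E_n$ be the event that the walk with successive increments $\zeta_n-\Delta,\dots,\zeta_1-\Delta$ lies in $(0,b)$ at steps $1,\dots,n-1$ and is at least $b$ at step $n$. Put $q=\mathbb P_\infty(\kappa=0)$.

**Lemma 4.1 (Exact law).** *The following hold under $\mathbb P_\infty$ for all $b$, $w$ and $\Delta$.*

*(i) The terminal window consists of independent $N(0,I_k)$ vectors and is independent of $(\nu,Z_1,\dots,Z_\nu)$.*

*(ii) The length $N$ and the reversed record $(x_{\nu+1-j})_{j=1-w}^{N}$ have the law of $N$ and $(y_j)_{j=1-w}^N$ under*

$$\tilde{\mathbb Q}(N=n,\,A)=q^{-1}\,\mathbb E_{\mathbb Q}\big[e^{-\delta\sum_{j=1}^n(\zeta_j-\Delta)}\,;\,E_n\cap A\big].\tag{4}$$

*In this correspondence, $\hat P_{\nu-j}=P_j$.*

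Part (i) already gives a finite-sample audit. Confirm the alarm only if $\lambda_{\max}(\hat\Sigma_{\rm end})$ exceeds its upper $\alpha$-quantile under white noise. This multiplies the ARL by exactly $1/\alpha$, with no correction for the stopping rule.

### 4.2 Diffusion Limit

**Assumption 4.2.** The threshold $b$ tends to infinity, $\rho$ converges to a positive finite limit, and $b^{a_0}\le w\le b^{1-a_0}$ for a fixed $a_0>0$.

This assumption is in force from now on. It implies $\log\gamma=\delta b+O(1)$ (Lemma A.1).

The orthogonal projection onto the tangent space of $\mathcal G$ at $P$ is $\Pi_PM=PM+MP-2PMP$. Let $H$ be a symmetric matrix Brownian motion with $\operatorname{Var}\langle H_s,M\rangle=2s\|M\|^2$ for symmetric $M$. Brownian motion on $\mathcal G$, for the metric given by the principal angles, solves $\mathrm dB=\Pi_B\circ\mathrm dH$ (Hsu, 2002, Chapter 3). Its Itô form is

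$$\mathrm dB_s=\Pi_{B_s}\mathrm dH_s-k\Big(B_s-\frac dkI_k\Big)\mathrm ds.\tag{5}$$

Indeed, the drift is traceless and rotation-equivariant, and $\|B_s\|^2=d$ fixes its size. We take $B_0$ uniform on $\mathcal G$.

**Theorem 4.3 (False alarms diffuse).** *Let*

$$\theta_\gamma=\frac{4(1+\rho)}{\rho^2\,\mathcal I}\cdot\frac{\log\gamma}{w^2}.$$

*Under $\mathbb P_\infty$, we have $N\mathcal I/\log\gamma\to1$ in probability, and the following hold.*

*(i) If $\theta_\gamma\to\theta\in[0,\infty)$, then, jointly and with paths in the Skorokhod topology,*

$$\big(\hat P_{\nu-\lfloor sN\rfloor}\big)_{0\le s\le1}\Rightarrow(B_{\theta s})_{0\le s\le1},\qquad \hat\Sigma_{\rm seg}\Rightarrow I_k+\rho\int_0^1B_{\theta s}\,\mathrm ds .$$

*(ii) If $\theta_\gamma\to\infty$, then $\hat\Sigma_{\rm seg}\to(1+\rho d/k)I_k$ in probability.*

For $w\gg\sqrt{\log\gamma}$, a false alarm shows $d$ equal spikes in a uniformly random subspace. For $w\ll\sqrt{\log\gamma}$, the same excess energy is spread evenly over all $k$ directions. The recommended tuning lies between these regimes.

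**Corollary 4.4 (Delay-optimal tuning).** *Choose $w$ and $\Delta$ for the spikes $\rho_1,\dots,\rho_d$ as in Corollary 4.7 of Lee et al. (2025). That is, $\rho\to\bar\rho$ and, with $\overline{\rho^{-1}}=d^{-1}\sum_i\rho_i^{-1}$,*

$$w^2\sim\frac{2(k/d-1)(1+\overline{\rho^{-1}})\,\bar\rho}{(1+\bar\rho)\{\bar\rho-\log(1+\bar\rho)\}^2}\,\log\gamma .$$

*Then Theorem 4.3(i) holds with*

$$\theta^*=\frac{4(1+\bar\rho)^2\{\bar\rho-\log(1+\bar\rho)\}}{(k-d)\,\bar\rho^{3}\,(1+\overline{\rho^{-1}})}.$$

*The mean squared cosine of the principal angles between the estimates at the two ends of the segment satisfies*

$$\frac1d\,\mathbb E_\infty\langle\hat P_\kappa,\hat P_\nu\rangle\to\frac dk+\Big(1-\frac dk\Big)e^{-k\theta^*}.\tag{6}$$

**Remark 4.5 (The speed).** The Fisher information for a principal angle is $\rho^2/(1+\rho)$. In the Fisher metric, the subspace thus diffuses with variance $4/w^2$ per observation and per coordinate. The linearized recursion suggests this value but does not prove it. Each step has a quadratic error of order $w^{-2}$, and there are about $w^2$ steps. The main work in the proof is to show that these errors add up to the drift in (5).

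### 4.3 Sign of the Regret and Optimal Auditing

Call a change *detectable* if its spikes $\rho_i$ and its drift $\mu=d(1+\bar\rho)-\Delta$ converge to positive finite limits. The spikes may be tied and need not match $\rho$.

**Theorem 4.6 (Sign of the regret).** *For every detectable change there is $c>0$ such that*

$$\mathbb P_\infty\Big(D\le-\frac{c\log\gamma}{w}\Big)\to1\qquad\text{and}\qquad\mathbb P_0\Big(D\ge\frac{c\log\gamma}{w}\Big)\to1.$$

This includes the windows with $\theta_\gamma\to0$. There the motion vanishes in the limit of Theorem 4.3, yet the regret still detects it.

**Theorem 4.7 (Optimal auditing).** *Let*

$$\mathcal E=\mathcal Iw+\frac{p\log\gamma}{2\,\mathcal Iw}.$$

*(i) For every detectable change and every $K$, we have $\sup_\tau\mathbb P_\tau(\psi^*=0\mid\nu>\tau)=O(b^{-K})$. Moreover, $\mathbb E_0T^{\psi^*}=\mathbb E_0T+o(1)$.*

*(ii) $\mathbb E_\infty T^{\psi^*}=\gamma\exp\{(1+o(1))\,\mathcal E\}$.*

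*(iii) Suppose that an audit satisfies $\mathbb P_0(\psi=1)\to1$ for one change with $\Lambda=\rho I_d$. Then $\mathbb E_\infty T^{\psi}\le\gamma\exp\{(1+o(1))\,\mathcal E\}$, even if $\psi$ depends on $U$.*

For every window, $\mathcal E\ge\sqrt{2p\log\gamma}$, a bound free of the signal-to-noise ratio. Equality holds at $w=\sqrt{p\log\gamma/2}\,/\,\mathcal I$, which is the window of Corollary 4.4 for equal spikes. The optimality in (iii) is among audits of MRS-C. We make no comparison with mixture or generalized likelihood ratio procedures.

## 5 NUMERICAL ILLUSTRATION

Table 1 evaluates Corollary 4.4 in the setting simulated by Lee et al. (2025), with $k=10$, $d=2$ and equal spikes. In the limit, the two ends of a false alarm are almost as far apart as two independent random subspaces.

*Table 1. Limiting mean squared cosine between the first and last subspace estimates.*

| $\rho$ | $\theta^*$ | False alarm, by (6) | Independent subspaces | Immediate change |
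|---|---|---|---|---|
| 0.5 | 0.284 | 0.247 | 0.2 | 1 |
| 1 | 0.307 | 0.237 | 0.2 | 1 |
| 2 | 0.338 | 0.227 | 0.2 | 1 |

These are values of the limit formula, not simulations. At $\gamma=10^5$ and $\rho=1$, the optimal window is 31 while $\log\gamma/\mathcal I\approx38$, so the regime $w\ll N$ has not been reached. At such ARLs, the exact statements of Lemma 4.1 are the ones to use.

## 6 CONCLUSION

Noise triggers MRS-C by reinforcing the detector's own estimate, and that estimate then diffuses on the Grassmannian. The window that minimizes the delay is also the scale at which this diffusion covers a distance of order one. True and false alarms can therefore be separated after the fact, with a sharp exponent. The results assume Gaussian noise and fixed dimension. Growing dimension, and windows outside Assumption 4.2, remain open.

## APPENDIX A: PROOFS

Constants $c,C>0$ do not depend on $b$ and may change from line to line. An event has *overwhelming probability* if its complement has probability $O(b^{-K})$ for every $K$.

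We use a moment form of the stochastic domination notation of Erdős, Knowles and Yau (2013). Write $X\prec z$, or $X=O_\prec(z)$, if $(\mathbb E\|X\|^m)^{1/m}\le C_{\alpha,m}w^\alpha z$ for all $\alpha>0$ and $m\ge1$, uniformly over time indices up to $b^2$. Such bounds can be added and multiplied. They survive conditional expectations and maxima over polynomially many indices. They imply $\|X\|\le w^\alpha z$ with overwhelming probability.

By Burkholder's inequality, a sum of $m$ martingale differences that are each $O_\prec(z)$ is $O_\prec(z\sqrt m)$. Splitting into residue classes modulo $\ell$ then gives, for adapted $X_j\prec z$,

$$\sum_{j=s+1}^{s+m}\big(X_j-\mathbb E[X_j\mid\mathcal F_{j-\ell}]\big)\prec z\sqrt{m\ell}.\tag{A.1}$$

### A.1 Reduction to the chain

**Proof of Lemma 4.1.** Given $(x_i)_{i>t}$, the score $Z_t$ is $\chi^2_d$. Hence $Z_1,\dots,Z_m$ are i.i.d. and independent of $(x_i)_{i>m}$. This backward conditioning is taken from Lee et al. (2025). Since $Z_1,\dots,Z_m$ determine the event $\{\nu=m\}$, part (i) follows.

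The event $\{\kappa=m\}$ is the intersection of two independent events. One is $\{S_m\le0,\ \nu>m\}$, which is determined by $Z_1,\dots,Z_m$. The other is that $\kappa=0$ for the shifted data $(x_{m+i})_{i\ge1}$. Summing over $m$ gives

$$\mathbb P_\infty(\mathcal R\in A)=q^{-1}\,\mathbb P_\infty(\kappa=0,\ \mathcal R\in A).\tag{A.2}$$

Reversing $x_1,\dots,x_{n+w}$ maps $\{\kappa=0,\nu=n\}$ to $E_n$. By (1), the density of $\mathbb Q$ on $\mathcal F_n$ with respect to white noise is $\exp\{\delta\sum_{j=1}^n(\zeta_j-\Delta)\}$. This proves (ii). ∎

Put $n_b=\delta b/\mathcal I$. Let $\Omega_0$ be the event $\lambda_d(W_0)-\lambda_{d+1}(W_0)\ge\rho w^{2/5}$. The matrix $(W_0-wI_k)/\sqrt w$ converges in law to a Gaussian symmetric matrix with distinct eigenvalues, so $\mathbb Q(\Omega_0)\to1$. The seed is independent of the scores, so $\tilde{\mathbb Q}(\Omega_0)=\mathbb Q(\Omega_0)$. Write $\mathbb Q_0$ and $\tilde{\mathbb Q}_0$ for the two laws conditioned on $\Omega_0$. They are again related by (4), and $P_0$ is uniform under both.

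**Lemma A.1.** *We have $ce^{-\delta b}\le q\le e^{-\delta b}$ and $\log\gamma=\delta b+O(1)$. For large $b$,*

$$\mathbb P_\infty\big(|N/n_b-1|>\eta\ \text{ or }\ |\hat\rho-\rho|>\eta\big)\le e^{-c\eta^2b}.\tag{A.3}$$

*Every $\prec$ bound, and every statement of overwhelming probability, that holds for the chain under $\mathbb Q_0$ also holds under $\tilde{\mathbb Q}_0$.*

**Proof.** Under $\mathbb Q$ and $\mathbb Q_0$, the score $\zeta_j$ is $(1+\rho)\chi_d^2$ and is independent of $\mathcal F_{j-1}$. Also $\mathbb E(\zeta_j-\Delta)=\mathcal I/\delta$. For a walk with these increments, $qe^{\delta b}$ is the expectation of $e^{-\delta\cdot\text{overshoot}}$ on the event that it leaves $(0,b)$ at the top. The walk stays positive forever with probability at least $c$, and its mean overshoot is bounded uniformly in $b$ (Lorden, 1970). This proves the bounds on $q$.

By Wald's identity, $q\,\mathbb E_\infty\nu$ is the mean exit time from $(0,b)$ under $\mathbb P_\infty$. It lies in $[1,C]$ because the drift is negative. Hence $\log\gamma=\delta b+O(1)$.

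Formula (4) now gives $\tilde{\mathbb Q}(N=n,A)\le C\,\mathbb Q(E_n\cap A)$. On $E_n$ we have $\sum_{j=2}^n(\zeta_j-\Delta)<b\le\sum_{j=1}^n(\zeta_j-\Delta)$. Chernoff's bound therefore gives $\mathbb Q(E_n)\le e^{-c\eta^2\max(n,b)}$ when $|n/n_b-1|>\eta$. For the remaining $n$, it bounds the probability of $|(nd)^{-1}\sum_{j\le n}\zeta_j-1-\rho|>\eta$ by $2e^{-c\eta^2b}$. Summing over $n$ proves (A.3).

Finally, the law of the chain under $\tilde{\mathbb Q}_0$ has density at most $C\sum_n\mathbf 1_{E_n}$ with respect to $\mathbb Q_0$. The $L^2$ norm of this density is at most $C\sum_n\mathbb Q(E_n)^{1/2}\le Cb$. The last claim follows from the Cauchy–Schwarz inequality, applied to indicators and to high moments. ∎

### A.2 Dynamics of the chain

This subsection works under $\mathbb Q_0$. Write $y_j=(I_k+\rho P_{j-1})^{1/2}\xi_j$ for $j\ge1$, with $\xi_j$ i.i.d. standard Gaussian. Define the martingale differences

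$$\varepsilon_j=y_jy_j^\top-I_k-\rho P_{j-1},\qquad \phi_j=\Pi_{P_{j-1}}\varepsilon_j=\Pi_{P_{j-1}}(y_jy_j^\top).$$

They satisfy $\mathbb E[\|\phi_j\|^2\mid\mathcal F_{j-1}]=2(1+\rho)p$. For $j\le0$ put $\varepsilon_j=y_jy_j^\top-I_k$. For $j\ge w$ put

$$\bar P_j=\frac1w\sum_{l=1}^wP_{j-l},\qquad e_j=\frac1{\rho w}\sum_{i=j-w+1}^j\varepsilon_i\prec w^{-1/2},\qquad r_j=P_j-\bar P_j .$$

Then $W_j=w\{I_k+\rho(\bar P_j+e_j)\}$, so $P_j=\pi(\bar P_j+e_j)$. Since $P_j$ commutes with $\bar P_j+e_j$, we have $\Pi_{P_j}r_j=\Pi_{P_j}e_j$. Any two projections satisfy $(\mathrm{Id}-\Pi_P)(P-P')=(2P-I_k)(P-P')^2$. Together these give the exact identity

$$r_j=\Pi_{P_j}e_j+(2P_j-I_k)\,\frac1w\sum_{l=1}^w(P_j-P_{j-l})^2.\tag{A.4}$$

**Lemma A.2.** *Let $v_j=w^{-1}\sum_{l=1}^wv_{j-l}+r_j$ for $j>a$, in a normed space. Then*

$$v_j=v_j^0+\sum_{s=a+1}^jh(j-s)\,r_s,$$

*where $h(0)=1$, $0\le h(l)\le3/w$ for $l\ge1$, and $\sum_{l<w}h(l)\le3$. Here $v^0$ is the solution with $r=0$ and the same initial values. Each successive block of $w$ values of $v^0$ lies in the convex hull of the preceding block and has at most half its diameter.*

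**Proof.** The impulse response is $h(l)=w^{-1}(1+1/w)^{l-1}$ for $1\le l\le w$, and later values are averages of these. For $1\le i\le w$, the value $v^0_{a+i}$ is a convex combination of the $v_{a-u}$, $0\le u<w$, with weights

$$\frac1w\sum_{l=1}^{\min(i,\,w-u)}h(i-l)\ \ge\ \frac{w-u}{w^2}.$$

The inequality holds because the sum contains either $h(0)=1$ or $w-u$ terms of size at least $1/w$. These lower bounds do not depend on $i$, and their total exceeds $1/2$. So the diameter is at least halved. ∎

Put $L=w\lceil\log^2w\rceil$, so that $L=o(b)$.

**Lemma A.3.** *With overwhelming probability, $\max_{0\le j\le3L}\|P_j-P_0\|\le Cw^{-1/10}$. Moreover, $P_j-P_i\prec w^{-1/2}$ whenever $L\le i\le j\le i+2L$.*

**Proof.** *The first $w$ steps.* Let $g=w^{2/5}$ and $\vartheta_j=w^{-1/5}(g+j)^{1/10}$. We show by induction that $\|P_j-P_0\|_{\rm op}\le\vartheta_j$ for $j\le w$. Write $W_j=(W_0+\rho jP_0)+M_j$, where

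$$M_j=\rho\sum_{i=0}^{j-1}(P_i-P_0)+\sum_{i=1}^j(\varepsilon_i-\varepsilon_{i-w}).$$

The matrix $W_0+\rho jP_0$ has leading projection $P_0$ and eigengap at least $\rho(g+j)$. With overwhelming probability, the last sum has norm at most $w^{1/100}\sqrt j$ for all $j\le w$. Since $\vartheta_j\ge w^{-16/100}$, the induction hypothesis gives

$$z_j:=\frac{\|M_j\|_{\rm op}}{\rho(g+j)}\le\frac{10}{11}\vartheta_j+\rho^{-1}w^{-19/100}\le\frac{11}{12}\vartheta_j .$$

By the $\sin\Theta$ theorem of Davis and Kahan (1970), a perturbation of $z<1/2$ times the gap moves the projection by at most $z/(1-z)$ in operator norm. As $\vartheta_j\le2w^{-1/10}$, we have $z_j/(1-z_j)\le\vartheta_j$ for large $w$. This closes the induction.

*Later steps.* Let $R_j$ be the diameter of $\{P_{j-w+1},\dots,P_j\}$, and let $\bar e=\max_{w\le j\le b^2}\|e_j\|\prec w^{-1/2}$. With overwhelming probability, $R_w\le Cw^{-1/10}$ and $\bar e\le w^{-1/3}$. We work on this event.

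Since $P_j$ is the point of $\mathcal G$ nearest to $\bar P_j+e_j$, we have $\|P_j-P_{j-l}\|\le2(R_{j-1}+\bar e)$ for $1\le l\le w$. Thus (A.4) gives $\|r_j\|\le8R_{j-1}^2+2\bar e$.

Consider a block $a<j\le a+w$ with $R_a\le Cw^{-1/10}$, and set $\bar r=32R_a^2+4\bar e$. Lemma A.2 gives $R_j\le R_a+6\max_{a<s\le j}\|r_s\|$. By induction on $j$ within the block,

$$\|r_j\|\le8(R_a+6\bar r)^2+2\bar e\le\bar r/2+576\,\bar r^{\,2}\le\bar r .$$

Lemma A.2 now gives $R_{a+w}\le R_a/2+6\bar r\le\frac23R_a+24\bar e$. Iterating from $a=w$, we obtain

$$R_j\le C\{(2/3)^{j/w}w^{-1/10}+\bar e\}\qquad(j\ge w).$$

Both claims follow by adding $O(\log^2w)$ of these diameters. ∎

The next lemma is the core of the argument. Write $\mathring P=P-(d/k)I_k$ and $\omega=2/\{\rho(w+1)\}$.

**Lemma A.4.** *There is a deterministic $\omega'=k(1+\rho)\omega^2\{1+o(1)\}$ such that, for $3L\le s<t$,*

$$P_t-P_s=\sum_{j=s+1}^t\big(\omega\phi_j-\omega'\mathring P_{j-1}\big)+O_\prec\Big(w^{-1/2}\Big\{1+\frac{t-s}{w^2}\Big\}\Big).\tag{A.5}$$

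*Also, $G_j:=r_j-(\rho w)^{-1}\sum_{i=j-w+1}^j\phi_i\prec w^{-1}$ for $j\ge3L$.*

**Proof.** By (A.4),

$$G_j=\frac1w\sum_{i=j-w+1}^j\Big\{(2P_j-I_k)(P_j-P_{i-1})^2+\rho^{-1}(\Pi_{P_j}-\Pi_{P_{i-1}})\varepsilon_i\Big\}.\tag{A.6}$$

*Step 1: local linearization.* Fix $j\ge3L$, and put $a=j-L$ and $P_*=P_{a-w}$. For $a-w<i\le j$, let

$$\tilde\varepsilon_i=(I_k+\rho P_*)^{1/2}(\xi_i\xi_i^\top-I_k)(I_k+\rho P_*)^{1/2}.$$

By Lemma A.3, $P_i-P_*\prec w^{-1/2}$. The $\varepsilon_i-\tilde\varepsilon_i$ are therefore martingale differences of size $O_\prec(w^{-1/2})$. Define $\tilde e_s$ as $e_s$ with $\tilde\varepsilon$ in place of $\varepsilon$. Then (A.4) gives $r_s=\Pi_{P_*}\tilde e_s+O_\prec(w^{-1})$ for $a<s\le j$.

Apply Lemma A.2 to $P_i$ from time $a$. The unforced solution $v^0$ is $\mathcal F_a$-measurable and varies by at most $C2^{-L/w}$ on $[j-w,j]$. Also $\sum_{l\le L}h(l)\le C\log^2w$. Hence, for $j-w\le i\le j$,

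$$P_i=v^0_j+V_i+O_\prec(w^{-1}),\qquad V_i=\sum_{s=a+1}^ih(i-s)\,\Pi_{P_*}\tilde e_s\prec w^{-1/2}.$$

Let $\dot\Pi[\cdot]$ be the derivative at $P_*$ of the quadratic map $P\mapsto\Pi_P$, and put $\Gamma=\Pi_{P_*}+\dot\Pi[v_j^0-P_*]$. Then $\Pi_{P_i}=\Gamma+\dot\Pi[V_i]+J_i$, where $J_i\prec w^{-1}$. Both $V_i$ and $J_i$ are $\mathcal F_i$-measurable.

*Step 2: the quadratic term.* Define

$$\tilde G_j=\frac1w\sum_{i=j-w+1}^j\Big\{(2P_*-I_k)(V_j-V_{i-1})^2+\rho^{-1}\dot\Pi[V_j-V_{i-1}]\,\tilde\varepsilon_i\Big\}.$$

We claim that $G_j-\tilde G_j\prec w^{-3/2}$. For the squares in (A.6), this holds term by term. The remaining difference is $(\rho w)^{-1}$ times

$$J_j\sum_i\varepsilon_i-\sum_iJ_{i-1}\varepsilon_i+\dot\Pi[V_j]\sum_i(\varepsilon_i-\tilde\varepsilon_i)-\sum_i\dot\Pi[V_{i-1}](\varepsilon_i-\tilde\varepsilon_i).$$

Each sum consists of $w$ martingale differences, so each of the four terms is $O_\prec(w^{-1/2})$. This proves the claim. Separating $V_j$ from $V_{i-1}$ in the same way shows that $\tilde G_j\prec w^{-1}$. Hence $G_j\prec w^{-1}$.

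*Step 3: symmetry.* The matrix $\tilde G_j$ is a function of $(P_*,\xi_{a-w+1},\dots,\xi_j)$. This function is the same for every $j$, and it is equivariant under the orthogonal group. Thus $\mathbb E[\tilde G_j\mid\mathcal F_{a-w}]$ is an equivariant function of $P_*$. It commutes with the stabilizer $O(d)\times O(k-d)$ of $P_*$, so it equals $\alpha_1\mathring P_*+\alpha_2I_k$ for deterministic $\alpha_1,\alpha_2\prec w^{-1}$. Since $\operatorname{tr}G_j=0$, we in fact have $\alpha_2\prec w^{-3/2}$. Using $P_{j-1}-P_*\prec w^{-1/2}$, we get

$$\mathbb E[G_j\mid\mathcal F_{j-L-w}]=\alpha_1\mathring P_{j-1}+O_\prec(w^{-3/2}).$$

With $m=t-s$, the bound (A.1) now yields

$$\sum_{j=s+1}^tG_j=\alpha_1\sum_{j=s+1}^t\mathring P_{j-1}+O_\prec\big(\sqrt{m/w}+mw^{-3/2}\big).$$

*Step 4: summation.* The triangular average $A_j=\frac2{w(w+1)}\sum_{l=0}^{w-1}(w-l)P_{j-l}$ satisfies $A_j-A_{j-1}=2r_j/(w+1)$ and $A_j-P_j\prec w^{-1/2}$. Exchanging the order of summation gives

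$$\sum_{j=s+1}^t\frac1w\sum_{i=j-w+1}^j\phi_i=\sum_{j=s+1}^t\phi_j+O_\prec(\sqrt w).$$

Summing the increments of $A_j$ proves (A.5) with $\omega'=-2\alpha_1/(w+1)\prec w^{-2}$.

*Step 5: the constant.* Take $s=3L$ and $m=\lfloor w^{5/3}\rfloor$. By (A.5), $P_j-P_s\prec w^{-1/6}$ for $s\le j\le t$. Substituting this back gives

$$P_t-P_s=\omega\sum_{j=s+1}^t\phi_j-\omega'm\mathring P_s+O_\prec(w^{-1/2}).$$

The first two terms are $O_\prec(w^{-1/6})$ and $O_\prec(w^{-1/3})$. Since $\|P_t\|=\|P_s\|$, we have $2\langle P_s,P_t-P_s\rangle+\|P_t-P_s\|^2=0$. Taking expectations and using $\langle P,\mathring P\rangle=p/k$,

$$-2\omega'mp/k+2\omega^2m(1+\rho)p\prec w^{-1/2}.$$

Hence $\omega'=k(1+\rho)\omega^2+O_\prec(w^{-13/6})$. ∎

**Proof of Theorem 4.3.** The claim about $N$ follows from Lemma A.1. For the rest it suffices to work under $\tilde{\mathbb Q}_0$, where Lemmas A.3 and A.4 remain valid by Lemma A.1.

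The reweighting in (4) preserves the martingale property of $\phi_j$. To see this, let $\mathcal H_j=\mathcal F_j\vee\sigma(N,\zeta_1,\zeta_2,\dots)$. Under $\mathbb Q_0$, the scores after time $j$ are independent of $\mathcal F_j$, and the weight in (4) depends only on $N$ and the scores. So, given $\mathcal H_{j-1}$, the vector $P_{j-1}y_j$ is uniform on the sphere of radius $\sqrt{\zeta_j}$ in the range of $P_{j-1}$. The vector $(I_k-P_{j-1})y_j$ is an independent standard Gaussian in the complement. Consequently, under $\tilde{\mathbb Q}_0$,

$$\mathbb E[\phi_j\mid\mathcal H_{j-1}]=0,\qquad \operatorname{Cov}(\phi_j\mid\mathcal H_{j-1})=\frac{2\zeta_j}{d}\,\Pi_{P_{j-1}}.\tag{A.7}$$

The following two sums are martingales under $\mathbb Q_0$, so their bounds also hold under $\tilde{\mathbb Q}_0$:

$$\sum_{j=1}^n\Big(\frac{\zeta_j}d-1-\rho\Big)\Pi_{P_{j-1}}\prec\sqrt n,\qquad \sum_{j=1}^n\varepsilon_j\prec\sqrt n.\tag{A.8}$$

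The second gives

$$\hat\Sigma_{\rm seg}=I_k+\frac\rho N\sum_{j=0}^{N-1}P_j+o_P(1).\tag{A.9}$$

Note also that $n_b(1+\rho)\omega^2\sim\theta_\gamma$ and $n_b\omega'\sim k\theta_\gamma$.

(i) Let $X_n=P_0+\sum_{3L<j\le n}(\omega\phi_j-\omega'\mathring P_{j-1})$. Lemmas A.3 and A.4 give $\max_{n\le Cn_b}\|X_n-P_n\|=o_P(1)$ for every $C$. Consider $X(s)=X_{\lfloor sn_b\rfloor}$ in the filtration $\mathcal H$. By (A.7) and (A.8), its drift and its predictable quadratic variation are

$$-k\theta\int_0^s\mathring X(u)\,\mathrm du+o_P(1)\qquad\text{and}\qquad 2\theta\int_0^s\Pi_{X(u)}^2\,\mathrm du+o_P(1),$$

uniformly on bounded intervals. The maximal jumps of the process, of its drift and of its quadratic variation are $O_\prec(w^{-1})$, so they vanish in $L^2$. The initial value is uniform on $\mathcal G$.

Cut off the polynomial coefficients of (5) outside a ball containing $\mathcal G$. They become Lipschitz, so the martingale problem is well posed. Theorem 7.4.1 of Ethier and Kurtz (1986) states that the conditions just listed imply weak convergence to its solution. Thus $X\Rightarrow(B_{\theta s})_{s\ge0}$. The limit is continuous and $N/n_b\to1$ in probability, so (i) follows with (A.9).

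(ii) Take $s=3L$ and $t=\lfloor n_b\rfloor$ in (A.5). By (A.7) and (A.8),

$$\mathbb E\Big[\big\|\omega\textstyle\sum_j\phi_j\big\|^2\,\Big|\,\mathcal H_0\Big]=2(k-d)\,\omega^2\textstyle\sum_j\zeta_j=O_P(\theta_\gamma).$$

The left side of (A.5) is bounded. Dividing by $n_b\omega'\sim k\theta_\gamma$ gives $n_b^{-1}\sum_j\mathring P_{j-1}=O_P(\theta_\gamma^{-1/2})+o_P(1)$. Now use (A.9). ∎

**Proof of Corollary 4.4.** Substitute the stated window into $\theta_\gamma$. By (5), $\mathbb E[\mathring B_\theta\mid B_0]=e^{-k\theta}\mathring B_0$. Since the inner product is bounded and continuous on $\mathcal G\times\mathcal G$, (6) follows. ∎

### A.3 True alarms and audits

For a detectable change, put $P=UU^\top$, $\Sigma=I_k+U\Lambda U^\top$ and $Z_t^*=\|Px_t\|^2$. Let

$$\beta=(k-d)\sum_{i=1}^d(1+1/\rho_i)\ \ge\ p(1+1/\bar\rho),$$

where the inequality follows from convexity.

**Lemma A.5.** *There is $a_1>0$ such that the following hold with overwhelming probability under $\mathbb P_\tau(\cdot\mid\nu>\tau)$, uniformly in $\tau$. Each $\approx$ denotes equality up to a factor $1+O(b^{-a_1})$:*

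$$N\approx\frac b\mu,\qquad\hat\rho\approx\bar\rho,\qquad\sum_{t=\kappa+1}^\nu(Z_t^*-Z_t)\approx\frac{\beta N}w,\qquad\sum_{t=\nu+1}^{\nu+w}Z_t^*\approx wd(1+\bar\rho).$$

*Moreover, $\mathbb E_0T=O(b)$ and $\liminf\mathbb P_0(\kappa=0)>0$.*

**Proof.** First let $\tau=0$. Let $M$ be the sample covariance of $x_{t+1},\dots,x_{t+w}$ minus $\Sigma$. The map $\pi$ is bounded, and it is smooth near $\Sigma$ even when spikes are tied. Hence $\hat P_t-P\prec w^{-1/2}$ and

$$(\hat P_t-P)u_i=\rho_i^{-1}(I_k-P)Mu_i+O(\|M\|^2).$$

We have $\mathbb E_0\|(I_k-P)Mu_i\|^2=(k-d)(1+\rho_i)/w$. So the variable

$$\langle P-\hat P_t,\Sigma\rangle=\sum_i\rho_i\|(\hat P_t-P)u_i\|^2\prec w^{-1}$$

has mean $\beta/w+O(w^{-3/2})$. For distinct spikes, the leading term is Lemma 4.3 of Lee et al. (2025).

Now write $Z_t^*-Z_t=\langle P-\hat P_t,\Sigma\rangle+\langle P-\hat P_t,x_tx_t^\top-\Sigma\rangle$. The first terms are $w$-dependent, so (A.1) applies to them in reversed time. The second terms are reversed martingale differences of size $O_\prec(w^{-1/2})$. Over any interval of length $m$, therefore,

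$$\sum_t(Z_t^*-Z_t)=\frac{\beta m}w+O_\prec\big(\sqrt{m/w}+mw^{-3/2}\big),\qquad\sum_t(Z_t^*-\Delta)=\mu m+O_\prec(\sqrt m).\tag{A.10}$$

These bounds hold simultaneously for all intervals in $[1,b^2]$. For small $a_1$, they give $S_t=\mu t+O(b^{1-a_1})$ for all $t\le2b/\mu$, with overwhelming probability. Thus $\kappa=O(b^{1-a_1})$ and $\nu=b/\mu+O(b^{1-a_1})$. Applying (A.10) to the alarm segment and to the terminal window proves the four approximations.

By (A.10), a block of $\lceil2b/\mu\rceil$ increments has sum at least $b$ with probability at least $1/2$. Blocks separated by $w$ observations are independent, so $\mathbb E_0T=O(b)$.

With overwhelming probability, $|Z_t-Z_t^*|\le\mu/2$ for all $t\le\nu$. The walk with i.i.d. increments $Z_t^*-\Delta-\mu/2$ stays positive forever with probability at least $c$. Hence $\liminf\mathbb P_0(\kappa=0)>0$.

Finally, let $\tau>0$. By backward conditioning, the variables $Z_t$ and $\|x_t\|^2-Z_t$ for $t\le\tau$ are independent chi-squared variables, independent of the post-change data. Let $\Xi$ be the sum of $1+\|x_t\|^2$ from just after the last reset at or before $\tau$ up to time $\tau$. The pre-change drift is negative, so every moment of $\Xi$ is bounded uniformly in $\tau$.

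As a function of these independent variables, $\Xi$ is increasing, while the event $\{\nu>\tau\}$ is decreasing. By the inequality of Harris (1960), conditioning on that event does not increase the moments. So $\Xi\prec1$. The pre-change data raise the post-change path of $S_t$ by at most $\Xi$. They also contribute at most $\Xi$ to $N$ and to each sum of scores. The argument for $\tau=0$ therefore gives the same four approximations. ∎

**Proof of Theorem 4.6.** Since $D\ge\sum_{t=\kappa+1}^\nu(Z_t^*-Z_t)$, the claim under $\mathbb P_0$ follows from Lemma A.5.

For the other claim, note that $\log\det$ is strongly concave on the matrices between $I_k$ and $(1+\rho)I_k$. Hence $\int\sqrt{f_Pf_{P'}}\le e^{-c\|P-P'\|^2}$ for all $P,P'\in\mathcal G$. By (1), for each fixed $P\in\mathcal G$,

$$\exp\sum_{j=1}^n\Big\{\frac\delta2(\|Py_j\|^2-\zeta_j)+c\|P-P_{j-1}\|^2\Big\}$$

is a $\mathbb Q_0$-supermartingale. Apply Markov's inequality and a union bound over $n\le2n_b$ and over a $b^{-2}$-net of $\mathcal G$. The discretization error is at most $Cb^{-2}\sum_{j\le 2n_b}(1+\|y_j\|^2)\prec b^{-1}$. So, with overwhelming probability, for all $P\in\mathcal G$ and $n\le2n_b$,

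$$\frac\delta2\sum_{j=1}^n(\|Py_j\|^2-\zeta_j)\le\log^2b-c\sum_{j=0}^{n-1}\|P-P_j\|^2\le\log^2b-\frac c4\sum_{j=3L}^{n-1}\|r_j\|^2 .$$

The second step uses $\|r_j\|^2\le2\|P_j-P\|^2+2w^{-1}\sum_{l=1}^w\|P_{j-l}-P\|^2$.

By Lemma A.4, $\|r_j\|^2=\|(\rho w)^{-1}\sum_{i=j-w+1}^j\phi_i\|^2+O_\prec(w^{-3/2})$. Given $\mathcal F_{j-w}$, the first term has mean $2(1+\rho)p/(\rho^2w)$. So (A.1) gives

$$\sum_{j=3L}^{n-1}\|r_j\|^2=\frac{2(1+\rho)p}{\rho^2}\cdot\frac{n-3L}w+O_\prec\big(\sqrt{b/w}+bw^{-3/2}\big).$$

Transfer these bounds to $\tilde{\mathbb Q}_0$, take $n=N$, and maximize over $P$. Since $b/w\ge b^{a_0}$, we obtain $D\le-cb/w$ with probability tending to one. ∎

**Proof of Theorem 4.7.** (i) We have $D\ge\sum_{t=\kappa+1}^\nu(Z_t^*-Z_t)$ and $wF(\hat\Sigma_{\rm end})\ge\sum_{t=\nu+1}^{\nu+w}Z_t^*$. Since $\beta\ge p(1+1/\bar\rho)$ and $b^{-a_1}=o(\eta)$, Lemma A.5 shows that (3) holds with overwhelming probability. The delay statement follows from (2) and $\mathbb E_0T=O(b)$.

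(iii) For $\Lambda=\rho I_d$, we have $\delta\mu=\mathcal I$ and $\delta\beta=p/2$. On $\{\kappa=0\}$, the log-likelihood ratio of $\mathbb P_0$ to $\mathbb P_\infty$ at the stopping time $T$ is

$$\mathcal L=\delta S_\nu+\delta\sum_{t=1}^\nu(Z_t^*-Z_t)+\delta\sum_{t=\nu+1}^{\nu+w}(Z_t^*-\Delta).$$

With overwhelming $\mathbb P_0$-probability, $S_\nu-b\le\max_{t\le2b/\mu}\|x_t\|^2\le\log^2b$. Lemma A.5 then gives $\mathcal L=\delta b+(1+o(1))\mathcal E$ on $\{\kappa=0\}$, outside an event of vanishing probability. Also $\liminf\mathbb P_0(\kappa=0,\psi=1)>0$. By (A.2) and $q\le e^{-\delta b}$,

$$\mathbb P_\infty(\psi=1)=q^{-1}\,\mathbb E_0\big[e^{-\mathcal L};\ \kappa=0,\ \psi=1\big]\ge e^{-(1+o(1))\mathcal E}.$$

Now apply (2).

(ii) Parts (i) and (iii) give the upper bound on the ARL. For the lower bound, let $M_m=\sum_{t=1}^mx_tx_t^\top$ and $u\ge1$. The $p$-dimensional manifold $\mathcal G$ has a $u^{-1/2}$-net of size at most $Cu^{p/2}$. If $P'$ is the net point nearest to $\pi(M_m)$, then $\|P'v\|^2\ge1-1/u$ for each of the $d$ leading unit eigenvectors $v$. Hence $\langle P',M_m\rangle\ge(1-1/u)F(M_m)$. By (1) and Markov's inequality,

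$$\mathbb P_\infty\{F(M_m)\ge u\}\le Cu^{p/2}e^{-\delta(u-m\Delta)}.\tag{A.11}$$

Outside the event in (A.3), confirmation implies $D\ge z$ and $wF(\hat\Sigma_{\rm end})\ge z'$, where

$$z=(1-C\eta)\,p(1+1/\rho)\,n_b/w,\qquad z'=(1-C\eta)\,d(1+\rho)\,w .$$

On $\{\kappa=0,\nu=n\}$, the first inequality implies $F(M_n)\ge n\Delta+b+z$. This event involves only $x_1,\dots,x_n$, and the second inequality involves only $x_{n+1},\dots,x_{n+w}$. By (A.2), independence, (A.11) and $q\ge ce^{-\delta b}$,

$$\mathbb P_\infty(\psi^*=1)\le e^{-c\eta^2b}+Cb^{p+1}\exp\{-\delta z-\delta(z'-w\Delta)\}.$$

Here $\delta z\sim p\log\gamma/(2\mathcal Iw)$ and $\delta(z'-w\Delta)\sim\mathcal Iw$. Since $c\sqrt b\le\mathcal E\le Cb^{1-a_0}$, the right side is $e^{-(1+o(1))\mathcal E}$. Equation (2) completes the proof. ∎
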